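# ANCHOR: Communication–Leakage Trade-Offs in Secure Multi-Party Logistic Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— End-to-end private training frameworks such as SCALR begin with each of $N$ users transmitting a masked copy of its entire dataset of $D$ points with $d$ features. We ask whether this step is necessary when the offline phase is unlimited, and how much privacy a smaller upload buys. We study $\lambda$-regularized logistic regression with features of norm at most one, $T$ honest-but-curious colluders and no dropouts, where the final model is the minimizer plus isotropic Gaussian noise of scale $\sigma$. For small $\sigma$, and per-user budgets of $C$ bits between roughly $d/\lambda^4$ and $d\min\{D,d\}$, the least possible statistical leakage beyond the final model is $\sqrt{Td/C}/(\lambda N)$, up to logarithmic factors. The converse allows arbitrary interaction and correlated randomness. The matching protocol, ANCHOR, publishes its intermediate models and has communication independent of $D$. We also show that when $\lambda$ is constant and $N$, $D$, $1/\sigma$ are polynomial in $d$, negligible leakage forces every user to send at least about $Dd/4$ bits.**

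***Index Terms*— Privacy-preserving distributed learning, information-theoretic converse, online communication.**

## I. Introduction

Data-owners who train a model together would like to reveal nothing but that model. Secure aggregation (SA) [5] falls short of this goal. Each user sends only one vector per round, but every intermediate model becomes public, and the leakage accumulates [6], [7]. Coded frameworks such as COPML [2] and SCALR [1] meet the goal by keeping all intermediate models hidden.

SCALR moves much of the resulting communication to a data-independent offline phase. One large online term remains: each user broadcasts its whole masked dataset, which takes $Dd$ field elements, although the final model has only $d$ entries. It is natural to ask whether a richer offline phase could remove this term, and what lies between $d$ and $Dd$.

In this work we answer these questions for regularized logistic regression without dropouts, when the final model is a Gaussian perturbation of the minimizer. Our contributions are as follows.

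- We introduce ANCHOR, whose public intermediate models are close to independent noisy copies of the minimizer. For $\lambda^2Nk\ge1$, it uses $\tilde O(kd)$ bits per user and leaks $\tilde O(1/(\lambda^2Nk))$ nats beyond the final model over the whole of training. The offline phase has polynomial size when $k\ge1/\lambda$ and $N\le\lambda d$.
- We prove a converse that matches ANCHOR's statistical leakage in $C$, $d$, $N$, $T$ and $\lambda$, up to logarithmic factors. It holds for small $\sigma$ and budgets between roughly $d/\lambda^4$ and $d\min\{D,d\}$.
- We show that negligible leakage requires $\Omega(Dd)$ bits from every user, even against one adversary, when $\lambda$ is constant and $N,D,1/\sigma$ are polynomial in $d$.

## II. Related Work

*End-to-end private training* frameworks encode or secret share every data point [1]–[4]. They reduce the cost of computing on the shared data, whereas we study how much must be shared at all.

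*Gradual disclosure of the output* avoids sharing the inputs for certain combinatorial problems, such as medians and convex hulls [8], [9]. *Private approximation* [10] requires an approximate output to reveal no more than the exact one, and uses noise to cover approximation errors. We adopt both ideas. Our concern is the leakage that they cannot eliminate in high dimension.

*Output perturbation* is a standard way to release a model [11], and *noise reduction* releases successively less noisy versions of a known quantity [12], [13]. Here nobody knows the minimizer, and each noisy version is used to compute the next. That computation uses the gradient correction of variance-reduced and distributed optimization [14], [15].

*Lower bounds for private computation* rest on the product structure of transcripts [16]. Single-server private information retrieval needs linear communication [17], and so do specially constructed functions, even with preprocessing [18]. These are the closest predecessors of our converses. In our problem the output is public, and the cost varies continuously with the leakage.

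## III. System Model

User $i\in[N]$ holds a dataset $\mathcal D_i$ of $D$ pairs $(x,y)\in\mathbb R^d\times\{0,1\}$ with $\|x\|\le1$. For $0<\lambda\le1$, let $w^*$ minimize

$$F(w)=\frac1{ND}\sum_{i\in[N]}\sum_{(x,y)\in\mathcal D_i}\big(\ln(1+e^{x\cdot w})-y\,x\cdot w\big)+\frac\lambda2\|w\|^2. \tag{1}$$

The target is a final model $z\sim\mathcal N(w^*,\sigma^2I)$, where $0<\sigma\le1$ may be arbitrarily small. Let $g(t)=1/(1+e^{-t})$ and $\bar g=g-\frac12$. Then $\bar g$ is odd, $0<g'\le\frac14$, $|g''|\le\frac1{10}$ and $|\bar g(t)-t/4|\le|t|^3/48$. If $G$ is the gradient of a $\lambda$-strongly convex function and $G(\hat w)=0$, then

$$\|w-\hat w\|\le\|G(w)\|/\lambda\quad\text{for all }w. \tag{2}$$

The *offline phase* gives user $i$ a random variable $\omega_i$, which includes its private coins. The tuple $\omega$ is independent of the data and otherwise arbitrary. In the *online phase*, users exchange private or broadcast messages, with speakers, recipients and lengths fixed in advance. All users then output the same $z$. The *cost* $C$ is the largest number of bits sent by one user, with a broadcast counted once.

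### A. Threat Model

A set $\mathcal T$ of at most $T$ users, where $1\le T<N$, follows the protocol and pools its observations. Its view $\mathcal M_{\mathcal T}$ consists of $\omega_{\mathcal T}$ and all messages that its members send or receive. The honest users are $\mathcal H=[N]\setminus\mathcal T$. No user drops out.

### B. Information-Theoretic Privacy

For fixed datasets, let $P$ be the law of $V=(\mathcal M_{\mathcal T},z)$. A *simulator* generates a view from $(\mathcal D_{\mathcal T},z)$. Let $Q$ be the law of $V$ when $z\sim\mathcal N(w^*,\sigma^2I)$ and the view is simulated.

A protocol has *statistical leakage* $\delta$ if every $\mathcal T$ has a simulator with $\mathrm{TV}(P,Q)\le\delta$ for all datasets. *Divergence leakage* $\ell$ is defined likewise by $\mathrm{KL}(P\|Q)\le\ell$. It implies, for every prior on the data,

$$I(\mathcal D_{\mathcal H};\mathcal M_{\mathcal T}\mid\mathcal D_{\mathcal T},z)\le\ell. \tag{3}$$

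Indeed, the left side is at most the conditional divergence from the simulator, which is at most $\ell$ by the chain rule. The privacy condition of [1] is (3) with $\ell=0$. We also prescribe the law of $z$, since otherwise a protocol could satisfy (3) by copying its transcript into the low-order digits of $z$.

### C. Main Problem

Securely training on $k$ random points per user gives an error of order $1/(\lambda\sqrt{Nk})$. The noise covers this error only if $Nk\gg(\lambda\sigma)^{-2}$, which for an accurate model exceeds the size of the data. We therefore ask:

- What is the least leakage achievable at cost $C$ when the final model must be accurate?

## IV. The ANCHOR Framework

Fix an integer $k\ge1$, and put $n=Nk$ and $\epsilon=1/(12n)$. ANCHOR has $L=\lceil\log_2(1/\sigma)\rceil+1$ rounds, and round $t$ publishes a model $a_t$ called an *anchor*. We start from $a_0=0$. The noise levels are $s_t=2^{L-t}s_L$, normalized by $\sum_ts_t^{-2}=\sigma^{-2}$. Thus $s_L\ge\sigma$ and $1\le s_1\le3$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(Nkd/(\lambda\sigma))$.

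**Stage 1: Noise Generation.** *(Offline):* For each round $t$, draw a vector from $\mathcal N(0,s_t^2I)$, conditioned on a symmetric cube of half-width about $Rs_t$ formed from cells of the grid $\gamma\mathbb Z^d$. Round it to a grid point $\zeta_t$, which stays secret. Also draw a public dither $u_t$, uniform on the cell centered at zero.

The Gaussian log-density varies by $O(dR\gamma/s_t)$ within a cell, and the cube misses mass $de^{-\Omega(R^2)}$. For suitable $R=O(\sqrt{\log(d/\epsilon)})$ and $\gamma=\Theta(\epsilon\sigma/(dR))$, the law $\nu_t$ of $\zeta_t+u_t$ is therefore symmetric and satisfies

$$\nu_t\le e^{\epsilon}\,\mathcal N(0,s_t^2I)\quad\text{as measures}. \tag{4}$$

**Stage 2: Local Summary.** *(Online):* In round $t$, user $i$ draws a fresh list $\mathcal S_i$ of $k$ of its feature vectors, uniformly with replacement. It locally computes

$$h_i=\frac1D\sum_{(x,y)\in\mathcal D_i}x\big(g(x\cdot a_{t-1})-y\big)-\frac1k\sum_{x\in\mathcal S_i}x\,g(x\cdot a_{t-1}). \tag{5}$$

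**Stage 3: Anchor Update.** *(Online):* Let $\hat w_t$ be the unique zero of

$$G_t(w)=\lambda w+\frac1N\sum_ih_i+\frac1n\sum_i\sum_{x\in\mathcal S_i}x\,g(x\cdot w). \tag{6}$$

The users input $(h_i,\mathcal S_i)$ to the secure evaluation in Appendix A. It computes a grid point $\tilde w_t$ with $\|\tilde w_t-\hat w_t\|\le\epsilon\sigma$, and reveals only $\tilde w_t+\zeta_t$. The new anchor is $a_t=\tilde w_t+\zeta_t+u_t$.

**Final Model.** After $L$ rounds, the users output $z=\sigma^2\sum_ts_t^{-2}a_t$.

*Remark 1:* An anchor lies at distance about $s_t\sqrt d$ from $w^*$. Because its error is nearly isotropic, it changes each prediction $x\cdot w^*$ by only about $s_t$. The sampling error therefore shrinks together with the noise, and $k$ need not grow with $d$ or $D$.

## V. Theoretical Analysis

### A. Privacy

*Theorem 1: (Leakage of ANCHOR)* If $\lambda^2Nk\ge1$, then for every $T<N$, ANCHOR has

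$$\ell\le\frac{L}{\lambda^2Nk},\qquad\delta\le L\left(\frac{\sqrt T}{4\lambda N\sqrt k}+\frac1{3\lambda^3Nk}\right).$$

*Proof:* See Appendix B. □

### B. Communication Complexity

*Theorem 2: (Cost of ANCHOR)* With an unrestricted offline phase, $C=\tilde O(kd)$. With polynomial offline size and computation, $C=\tilde O(kd+(d+Nk)/\lambda)$, which is $\tilde O(kd)$ when $k\ge1/\lambda$ and $N\le\lambda d$.

*Proof:* Apply the two implementations in Appendix A to each of the $L$ rounds. □

### C. Optimality

*Theorem 3: (Converse)* There is an absolute constant $c>0$ with the following property. Let $d\ge8$ and $\sigma\le c\sqrt{\lambda/N}/d$, and let $k$ be an integer with $1/\lambda\le k\le\min\{D,d\}/2$. Every protocol of cost $C\le kd/8$ has

$$\delta\ge c\min\left\{1,\frac{\sqrt T}{\lambda N\sqrt k}\right\}.$$

*Proof:* See Appendix C. □

*Corollary 1: (Optimal trade-off)* Let $\sigma$ be as in Theorem 3, and let $\lambda^{-4}d\,\Pi\le C\le d\min\{D,d\}/32$, where $\Pi$ is a sufficiently large polylogarithm of $Nd/(\lambda\sigma)$. The least leakages achievable at cost $C$ are

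$$\delta^*=\tilde\Theta\left(\frac1{\lambda N}\sqrt{\frac{Td}{C}}\right),\qquad\text{and, if }T=\Theta(N),\quad\ell^*=\tilde\Theta\left(\frac d{\lambda^2NC}\right).$$

*Proof:* Apply Theorems 1 and 2 with $k=\tilde\Theta(C/d)$ and $k\ge\lambda^{-4}$. The second term in the bound on $\delta$ is then at most a constant times the first. For the lower bounds, apply Theorem 3 with $k=\lceil8C/d\rceil$, followed by Pinsker's inequality. □

### D. Negligible Leakage

Theorem 3 stops at about $d^2$ bits, because it uses only the Hessian of a user's loss. The next result uses higher derivatives to cover larger datasets.

*Theorem 4: (A dataset-sized upload is necessary)* For every odd $r$ and every $\lambda$, there is $c(r,\lambda)>0$ with the following property. If $2\le D\le\binom{\lfloor d/2\rfloor}{r}$ and a protocol has

$$\delta\le c(r,\lambda)\,\frac{\sigma^{r-1}}{N\,d^{(r+3)^2}}$$

against a single adversary, then every user sends at least $\lfloor D/2\rfloor\lfloor d/2\rfloor-1$ bits.

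*Proof:* See Appendix D. □

For constant $\lambda$ and polynomial $N,D,1/\sigma$, a constant $r$ suffices, so this threshold is inverse polynomial in $d$. The bound is tight up to logarithms, including $\log(1/\delta)$. Indeed, taking $\mathcal S_i$ to be the whole dataset gives $\hat w_t=w^*$, and leaves only the adjustable numerical error $\epsilon$.

### E. Relation to SA and SCALR

When $N\ge\lambda^{-2}$, ANCHOR can use $k=1$. Each user then contributes two vectors per round, compared with one in SA, and the total leakage in (3) is at most $L/(\lambda^2N)$. Unlike SCALR, ANCHOR uses the true sigmoid and has no recovery threshold. In exchange, it has nonzero leakage, does not tolerate dropouts, and takes its correlated randomness as given.

SCALR releases a finite-field gradient descent iterate, so our converses do not formally apply to its output. They show that any protocol releasing the perturbed minimizer with negligible leakage must, under the conditions of Theorem 4, pay for an upload comparable to SCALR's dataset encoding.

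## VI. Conclusion and Future Work

We determined, up to logarithmic factors and in the range of Corollary 1, how the leakage beyond a Gaussian-perturbed final model falls as the online upload grows. The sharp trade-off for $d^2\ll C\ll Dd$ remains open, as do non-Gaussian release rules and user dropouts.

## Appendix A: Secure Evaluation

The map $w\mapsto w-\frac12G_t(w)$ contracts by the factor $1-\lambda/2$, and $\|\hat w_t\|\le3/\lambda$ by (2). Iterate it from zero in fixed-point arithmetic, with error at most $\lambda\epsilon\sigma/8$ per step, including input rounding. Words of $\tilde O(1)$ bits suffice. After $\tilde O(1/\lambda)$ steps the error is at most $\epsilon\sigma/2$, and rounding to the grid gives $\tilde w_t$. We evaluate this finite function in either of two standard ways.

*Unrestricted offline phase* [19]: Each user receives a one-time pad for its input, and an additive share of the table mapping padded inputs to $\tilde w_t+\zeta_t$. It broadcasts its padded input, and then its share of the selected entry. This costs $\tilde O(kd)$ bits.

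*Polynomial offline phase* [20], [21]: The users work with additive shares, and broadcast their padded inputs once. Using matrix triples built on the same pad, each user sends $d$ words to multiply the $n\times d$ sample matrix by a shared vector, and $n$ words for its transpose. Each step also needs $n$ sigmoid evaluations and $O(d)$ roundings. Each of these is a Boolean circuit of size $\tilde O(1)$, evaluated with Beaver triples after opening its argument under a mask whose bits were shared offline. The total is $\tilde O(kd+(d+n)/\lambda)$ bits per user.

In both cases, every opened value is uniformly masked except for the output, whose honest shares are uniform subject to their sum. The view of any $\mathcal T\ne[N]$ can therefore be generated exactly from its data, its own samples and the anchors, which determine the dithers.

## Appendix B: Privacy of ANCHOR

**Simulator.** In the *ideal process*, the anchors $a_t\sim\mathcal N(w^*,s_t^2I)$ are independent of each other and of all samples. Then $z\sim\mathcal N(w^*,\sigma^2I)$ and $\mathrm{Cov}(a_t,z)=\sigma^2I$. Hence the residuals $(a_t-z)_t$ are independent of $z$, and their law does not involve $w^*$.

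The simulator adds such residuals to $z$, draws the samples of $\mathcal T$, and applies Appendix A. By data processing, it suffices to compare the real and ideal laws of the anchors together with the samples of $\mathcal T$.

**Sampling error.** Fix $t$. Write $s=s_t$, $\Delta=\hat w_t-w^*$ and $\psi(x)=x\big(g(x\cdot w^*)-g(x\cdot a_{t-1})\big)$. Since $\nabla F(w^*)=0$,

$$e:=G_t(w^*)=\frac1n\sum_i\sum_{x\in\mathcal S_i}\Big(\psi(x)-\frac1D\sum_{x'\in\mathcal D_i}\psi(x')\Big).$$

Given $a_{t-1}$, the $n$ summands are independent and centered. Let $e_{\mathcal T}$ be the part with $i\in\mathcal T$. If $\mathbb E\|\psi(x)\|^2\le\beta$ for every data point, then (2) gives

$$\mathbb E\|\Delta\|^2\le\frac\beta{\lambda^2n},\qquad\mathbb E\|e_{\mathcal T}\|^2\le\frac{\beta T}{N^2k}. \tag{7}$$

**Divergence leakage.** We show by induction that, in the real process,

$$\mathbb E\|\tilde w_t-w^*\|^2\le\frac{s_t^2}{\lambda^2n}\le s_t^2. \tag{8}$$

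For $t=1$ we have $\|\psi\|^2\le\frac14\le\frac14s_1^2$. For $t>1$, (4) and the induction hypothesis give $\mathbb E(x\cdot(a_{t-1}-w^*))^2\le3s_{t-1}^2=12s^2$. In both cases we may take $\beta=\frac34s^2$. Now (8) follows from (7), Minkowski's inequality and $\frac{\sqrt3}2+\frac1{12}<1$.

Condition on the past and on all current samples. Since $\nu_t$ is centered, the divergence of $a_t$ from its ideal law equals

$$\mathrm{KL}\big(\nu_t\|\mathcal N(0,s^2I)\big)+\frac{\|\tilde w_t-w^*\|^2}{2s^2}.$$

By (4) and (8), its mean is at most $\epsilon+1/(2\lambda^2n)\le1/(\lambda^2n)$. The chain rule gives the bound on $\ell$.

**Statistical leakage.** By a hybrid argument, it suffices to sum the expected one-round distances with the past drawn from the *ideal* process. There we may take $\beta=s^2/4$. Replacing $\nu_t$ by its Gaussian and $\tilde w_t$ by $\hat w_t$ costs at most $3\epsilon/2$.

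Let $\mathbb E_{\mathcal H}$ average over the honest samples. The first and second directional derivatives of the density of $\mathcal N(0,s^2I)$ have $L^1$ norms at most $1/s$ and $1/s^2$. By Taylor's formula, the remaining distance, given $a_{t-1}$ and the samples of $\mathcal T$, is at most

$$\frac{\|\mathbb E_{\mathcal H}\Delta\|}{2s}+\frac{\mathbb E_{\mathcal H}\|\Delta\|^2}{4s^2}. \tag{9}$$

Let $\hat H$ be the Jacobian of $G_t$ at $w^*$, and $H=\mathbb E\hat H\succeq\lambda I$. Independence gives $\mathbb E\|\hat H-H\|_F^2\le1/(16n)$. Expanding $G_t(\hat w_t)=0$ yields

$$-H\Delta=e+(\hat H-H)\Delta+e',\qquad\|e'\|\le\|\Delta\|^2/20.$$

Since $\mathbb E_{\mathcal H}e=e_{\mathcal T}$, (7) and the Cauchy–Schwarz inequality give

$$\mathbb E\|\mathbb E_{\mathcal H}\Delta\|\le\frac{s\sqrt T}{2\lambda N\sqrt k}+\frac s{8\lambda^2n}+\frac{s^2}{80\lambda^3n}.$$

Insert this into (9), use $s\le3$, and add $3\epsilon/2$. Each round contributes at most

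$$\frac{\sqrt T}{4\lambda N\sqrt k}+\Big(\frac1{16}+\frac3{160}+\frac1{16}+\frac18\Big)\frac1{\lambda^3n},$$

which proves Theorem 1. □

## Appendix C: The Trade-Off Converse

Both converses use the following standard property of protocols.

*Lemma 1:* The law of $V$ factors as

$$P(dV)=\prod_{i\in\mathcal T}\chi_i(\mathcal D_i,V)\cdot\mu_{\mathcal D_{\mathcal H}}(dV), \tag{10}$$

where $\chi_i\in\{0,1\}$ and $\mu_{\mathcal D_{\mathcal H}}$ is a finite measure. In particular, if the $\mathcal D_i$ for $i\in\mathcal T$ and $\mathcal D_{\mathcal H}$ are mutually independent, they remain so given $V$. Moreover, given $\omega$ and the other datasets, $V$ is determined by the bits that user $i$ sends.

*Proof:* Fix a candidate list of the messages involving $\mathcal T$. It occurs exactly when each $i\in\mathcal T$, and the honest users as a group, produce their listed messages upon receiving the listed ones. For $i\in\mathcal T$, this condition involves only the list, $\mathcal D_i$ and $\omega_i$, and it defines $\chi_i$. The honest users' condition and output involve only the list, $\mathcal D_{\mathcal H}$ and $\omega_{\mathcal H}$. The law of $(\omega_{\mathcal T},z)$ restricted to that condition defines $\mu_{\mathcal D_{\mathcal H}}$ on this list. For the last claim, run all other users on the messages of user $i$. □

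To prove Theorem 3, we show that the ideal posterior of the honest data depends on the coalition's Hessian. By Lemma 1, the real posterior can depend on that Hessian only through $V$. We may assume $T\le N/2$, at the cost of a constant factor. Put $\tau=\sqrt T/(\lambda N\sqrt k)$ and $p=d-k\ge d/2$.

**Step 1: Datasets.** For an absolute constant $K$, at least half of the matrices in $\{\pm1\}^{k\times p}$ have operator norm at most $K\sqrt p$ [22, Thm. 4.4.5]. Let $\mathcal T=[T]$, and draw $U=(U_1,\dots,U_T)$ with each $U_i$ independent and uniform among these matrices. For $j\in[k]$, let

$$x_{ij}=\tfrac1{\sqrt2}\big(e_j,\;U_i[j,\cdot]/\sqrt p\big),$$

where $e_j$ is the $j$th unit vector of $\mathbb R^k$. User $i\in\mathcal T$ holds $\lfloor D/2k\rfloor$ copies of each of $(x_{ij},0)$ and $(x_{ij},1)$, padded with zero vectors.

Independently, draw $b=\lambda\sigma\xi$ with $\xi\sim\mathcal N(0,I)$. Every honest data point is $(v,1)$, where $v=2b/\varphi$ and $\varphi=1-T/N\ge\frac12$. If $\|v\|>1$, which has probability at most $16\sigma^2d$, use zero vectors instead. Otherwise, with $\theta=2k\lfloor D/2k\rfloor/D\in[\frac12,1]$,

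$$\nabla F(w)=\lambda w-b+\varphi v\,\bar g(v\cdot w)+\frac\theta{Nk}\sum_{i,j}x_{ij}\,\bar g(x_{ij}\cdot w).$$

Define $A=\lambda I+\frac\theta{4Nk}\sum_{i,j}x_{ij}x_{ij}^{\top}$. Since $k\ge1/\lambda$, its spectrum lies in $[\lambda,K_1\lambda]$ for an absolute constant $K_1$.

We have $\|A^{-1}b\|\le\sigma\|\xi\|$, so $\|\nabla F(A^{-1}b)\|\le3\sigma^3\|\xi\|^3$. By (2), replacing $w^*$ by $A^{-1}b$ changes the ideal joint law of $(U,b,V)$, in total variation, by

$$\delta_0=O(\sigma^2d^{3/2}/\lambda)=O\big(c^2/(N\sqrt d)\big)=O(c^2\min\{1,\tau\}).$$

**Step 2: Posteriors.** In this modified ideal law, the posterior $\pi_{U,z}$ of $b$ given $(U,V)$ is Gaussian, with precision matrix $(\lambda\sigma)^{-2}(I+\lambda^2A^{-2})$. In the real law, Lemma 1 shows that the posterior is some $\pi_V$ that does not depend on $U$.

The two joint laws are within $\delta+\delta_0$, and so are their $(U,V)$ marginals. Hence $\mathbb E\,\mathrm{TV}(\pi_V,\pi_{U,z})\le2(\delta+\delta_0)$ under the real law. Let $U'$ be a conditionally independent copy of $U$ given $V$, with matrix $A'$. Then

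$$\mathbb E\,\mathrm{TV}(\pi_{U,z},\pi_{U',z})\le4(\delta+\delta_0). \tag{11}$$

By [23, Thm. 1.1], two Gaussians with equal means and positive definite covariances $\Sigma_1,\Sigma_2$ are at distance at least $\frac1{100}\min\{1,(\sum_j\eta_j^2)^{1/2}\}$, where the $\eta_j$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. Taking the difference of two independent samples gives the same bound for unequal means, with constant $\frac1{200}$.

Here $I+\lambda^2A^{-2}$ has spectrum in $[1,2]$, so

$$\Big(\sum_j\eta_j^2\Big)^{1/2}\ge\frac{\lambda^2}2\|A^{-2}-A'^{-2}\|_F\ge\frac{\|A-A'\|_F}{K_1^3\lambda}. \tag{12}$$

The last step expands both norms in the eigenbases of $A$ and $A'$, and uses $|t^{-2}-t'^{-2}|\ge2|t-t'|/(K_1\lambda)^3$ for each pair of eigenvalues.

**Step 3: The view does not determine $A$.** By Lemma 1 and independence, $I(U_i;V)\le C$ bits. Thus $H(U_i\mid V)\ge kp-1-C\ge kp/2$.

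A sign with posterior probability $q$ differs from an independent copy by $8q(1-q)\ge2h_2(q)^2$ in mean square, where $h_2$ is the binary entropy. Subadditivity of entropy and Jensen's inequality give $\mathbb E\|U_i-U_i'\|_F^2\ge kp/2$.

Given $V$, the differences $U_i-U_i'$ are independent and symmetric, with squared norm at most $4kp$. Therefore $Y=\|\sum_i(U_i-U_i')\|_F$ satisfies

$$\mathbb EY^2\ge Tkp/2,\qquad\mathbb EY^4\le3(4Tkp)^2.$$

By the Paley–Zygmund inequality, $Y^2\ge Tkp/4$ with probability at least $1/768$. On that event, the off-diagonal block of $A-A'$ gives

$$\|A-A'\|_F\ge\frac{\theta Y}{8Nk\sqrt p}\ge\frac{\lambda\tau}{32}.$$

With (11) and (12), this yields $\delta+\delta_0=\Omega(\min\{1,\tau\})$. Choosing $c$ small absorbs $\delta_0$ and proves Theorem 3. □

## Appendix D: The Converse for Negligible Leakage

We show that $V$ determines the adversary's dataset, through likelihood ratios between honest inputs. By symmetry, take $\mathcal T=\{1\}$. Implied constants depend only on $r$ and $\lambda$.

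**Step 1: Datasets.** Let $k=\lfloor D/2\rfloor$ and $p=\lfloor d/2\rfloor$, and choose distinct $r$-subsets $S_1,\dots,S_k$ of $[p]$. For $U\in\{\pm1\}^{k\times p}$, let $x_j=(\mathbf 1_{S_j},U[j,\cdot])$, padded to length $d$. Put

$$\alpha^2=c_1d^{-(r+2)},\qquad\rho=\alpha\sigma,$$

where $c_1$ is a small constant. User 1 holds $(\alpha x_j,0)$ and $(\alpha x_j,1)$ for all $j$, and a zero vector if $D$ is odd.

The honest input is indexed by $u\in\mathcal G=\{u\in\mathbb Z^d:\|u\|_1\le r+1\}$, a set of size $O(d^{r+1})$. Every honest point is $(v,1)$, where $v=2\lambda\rho u/\varphi$ and $\varphi=1-1/N$. All features have norm at most one when $c_1$ is small. We have

$$\nabla F(w)=\lambda(w-\rho u)+\varphi v\,\bar g(v\cdot w)+f_U(w),\qquad f_U(w)=\frac{2\alpha}{ND}\sum_jx_j\,\bar g(\alpha x_j\cdot w).$$

The Hessian is $\lambda I+O(\alpha^2d)$ everywhere. By symmetry and (2), the minimizer $w_U(u)$ satisfies

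$$w_U(-u)=-w_U(u),\qquad\|w_U(u)\|\le(r+1)\rho,\qquad w_U(u)=\rho u+O(\alpha^2d\rho). \tag{13}$$

**Step 2: Norms of minimizers separate the datasets.** Fix $U\ne U'$, with vectors $x_j$ and $x_j'$, and put $f=f_U-f_{U'}$. Let $\theta_m$ be the Taylor coefficients of $\bar g(t)=\frac12\tanh(t/2)$, which are nonzero exactly for odd $m$. Define

$$\Phi(y)=\sum_{m\le r}\frac{\theta_m(\alpha\rho)^m}{m+1}\sum_j\big[(x_j\cdot y)^{m+1}-(x_j'\cdot y)^{m+1}\big],$$

and let $M$ be the largest absolute value of a coefficient of $\Phi$. The monomial $y_{p+a}\prod_{i\in S_j}y_i$ has coefficient $r!\,\theta_r(\alpha\rho)^r(U_{ja}-U'_{ja})$. Hence $M=\Omega((\alpha\rho)^r)$.

On the ball $\|y\|\le r+1$, the gradient and Hessian of $\Phi$ are $O(d^{r+1}M)$. Taylor's formula gives

$$\frac{ND}{2\alpha}f(\rho y)=\nabla\Phi(y)+O\big(k\sqrt d\,(\alpha\rho\sqrt d)^{r+2}\big)=\nabla\Phi(y)+O(c_1M), \tag{14}$$

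where we used $k\le d^r$ and $\rho\le\alpha$.

Write $w=w_U(u)$ and $w'=w_{U'}(u)$. The gradient for $U'$ equals $-f(w)$ at $w$ and vanishes at $w'$. Integrating the Hessian between these points gives $w-w'=-f(w)/\lambda+O(\alpha^2d\|f(w)\|)$. Take the inner product with $w+w'$, and use (13), (14) and $\alpha^2d^{r+2}=c_1$:

$$\|w\|^2-\|w'\|^2=-\frac{4\alpha\rho}{\lambda ND}\big(u\cdot\nabla\Phi(u)+O(c_1M)\big).$$

The polynomial $y\cdot\nabla\Phi(y)$ has degree at most $r+1$ and a coefficient of size at least $M$. Restrict it to the at most $r+1$ variables of that monomial. Interpolation on the nonnegative integer points with sum at most $r+1$ shows that $|u\cdot\nabla\Phi(u)|=\Omega(M)$ for some $u\in\mathcal G$. Fixing $c_1$ small enough, we obtain for all $U\ne U'$

$$\max_{u\in\mathcal G}\frac{\big|\|w_U(u)\|^2-\|w_{U'}(u)\|^2\big|}{\sigma^2}\ge\kappa=\Omega\left(\frac{\sigma^{r-1}}{N\,d^{r^2+4r+2}}\right). \tag{15}$$

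**Step 3: The view reveals these norms.** Let $P_{U,u}$ and $Q_{U,u}$ be the real and ideal laws of $V$. The simulator sees only $(U,z)$, and $w_U(0)=0$. Hence $Q_{U,u}=\Gamma_uQ_{U,0}$, where

$$\Gamma_u=\exp\left(\frac{z\cdot w_U(u)-\frac12\|w_U(u)\|^2}{\sigma^2}\right),\qquad\Gamma_u\Gamma_{-u}=e^{-\|w_U(u)\|^2/\sigma^2}.$$

In the notation of (10), let $\Lambda_u(V)$ be the density of the absolutely continuous part of $\mu_u$ with respect to $\mu_0$. This function does not depend on $U$. By (10), $\Lambda_uP_{U,0}$ is the absolutely continuous part of $P_{U,u}$ with respect to $P_{U,0}$.

Let $\mathcal E$ be the event that $|z\cdot w_U(u)|\le\sigma^2/2$ for all $u\in\mathcal G$. By (13), it fails under $Q_{U,0}$ with probability at most $2|\mathcal G|e^{-1/(8(r+1)^2\alpha^2)}$, which is at most $\frac18$ for small $c_1$. On $\mathcal E$ we have $\Gamma_u\le2$, so

$$\int_{\mathcal E}|\Lambda_u-\Gamma_u|\,dP_{U,0}\le\|P_{U,u}-Q_{U,u}\|_1+2\|Q_{U,0}-P_{U,0}\|_1\le6\delta.$$

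Apply Markov's inequality. With $P_{U,0}$-probability at least $1-\frac18-\delta-\frac14\ge\frac12$, the event $\mathcal E$ holds and $\sum_u|\Lambda_u-\Gamma_u|\le24|\mathcal G|\delta$. In that case,

$$\Lambda_u\Lambda_{-u}=e^{-\|w_U(u)\|^2/\sigma^2}+O(|\mathcal G|\delta)\quad\text{for all }u\in\mathcal G.$$

The exponents lie in $[-1,0]$. For small $c(r,\lambda)$, the hypothesis on $\delta$ makes the error less than $\kappa/6$. By (15), nearest-neighbor decoding then recovers $U$ from $V$.

Finally, draw $U$ uniformly and fix $u=0$. If user 1 sends $C_1$ bits, Lemma 1 shows that $V$ takes at most $2^{C_1}$ values for each $\omega$. Any decoder therefore succeeds with probability at most $2^{C_1-kp}$. Hence $C_1\ge kp-1$, which proves Theorem 4. □
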